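# The oracle property of the one-step MLLQA estimator below the s log(p/s) sample size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The one-step estimator based on a mixture of local linear and quadratic approximations (MLLQA) has the oracle property when the number $p$ of predictors is fixed. High dimensional oracle theorems for concave penalties rely on restricted eigenvalue conditions, which require $n\gtrsim s\log(p/s)$ observations for $s$ nonzero coefficients. We remove this requirement. In linear regression with correlated sub-Gaussian predictors and a pathwise initial value, it suffices that $s+\log p=o(n)$ and $n\gtrsim s_*\log(p/n)$, for signals above the order $\sqrt{\log p/n}$. The effective sparsity $s_*$ depends on the magnitudes of the coefficients and can be much smaller than $s$. For Gaussian predictors we give a condition with explicit constants, which also covers generalized linear models. In linear regression with independent Gaussian predictors, no active-set procedure of moderate budget improves on the constant.

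**KEYWORDS:** Regression, Variable selection, SCAD and MCP penalties, Oracle property, Sample size.

## 1. Introduction

In many regression problems only $s$ of the $p$ available predictors affect the response. An estimator has the oracle property if it finds these predictors and estimates their coefficients as accurately as if they had been known in advance. The Lasso [17] is biased on large coefficients. The concave penalties SCAD [2] and MCP [23] remove this bias, at the price of a nonconvex criterion.

That criterion is usually handled by a local quadratic approximation [2, 9] or a local linear approximation (LLA) [26]. Sidi Zakari, Mkhadri and N'Guessan [15] combined the two in the MLLQA algorithm, with correlated predictors and $p>n$ in mind. Their Theorems 4.1 and 4.2 give the oracle property of one MLLQA step started at the maximum likelihood estimator, for fixed $p$.

For large $p$, Fan, Xue and Zou [4] showed that LLA started at the Lasso finds the oracle estimator when the signals exceed the order $\sqrt{s\log p/n}$. In linear models this order has been lowered to $\sqrt{\log p/n}$ [24, 21, 13, 3]. All these results use restricted or sparse eigenvalue conditions of order $s$, which force $n\gtrsim s\log(p/s)$ [7, Chapter 10]. The selector of [14] needs this sample size too. With independent Gaussian predictors, $\ell_1$ minimization needs about $2s\log(p/s)$ observations even without noise [1], and selection by the Lasso needs $2s\log(p-s)$ [20]. For generalized linear models, the selection results of [13, 12] assume $n\gtrsim s^3\log p$.

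On the other hand, unequal magnitudes are known to help when the predictors are independent and Gaussian. This has been shown for successive decoding with a known ranking or power allocation [6, 10], for two-step reweighting [11] and for matching pursuit [22]. Closest to our work, Takeuchi [16] obtained amplitude-dependent thresholds for the vanishing of the squared error of Bayesian message passing. There the amplitudes follow a fixed known law and $n\asymp s\log(p/s)$. The idea that large coefficients can be removed before small ones are sought comes from this literature.

In this paper we prove an oracle theorem of this kind for correlated predictors with unknown covariance and for deterministic coefficients of unknown magnitudes. We keep the one-step estimator of [15] and change only its initial value. The proof shows that a sequence of convex steps follows the *population* regularization path. For this, curvature is needed only on sets made of $o(n)$ fixed coordinates and a small multiple of $n/\log(p/n)$ arbitrary ones. The theorem therefore applies in cases where $s\log(p/s)/n\to\infty$.

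Section 2 gives the model. Section 3 defines the procedure and proves a contraction property. Section 4 contains the oracle theorems. Section 5 gives examples and a lower bound, and Section 6 concludes.

## 2. Penalized likelihood and local approximations

### 2.1. Model and concave penalty

Let $(x_i,y_i)$, $i\le n$, be i.i.d. copies of $(x,y)$. The design matrix is $X$, with columns $X_j$. Put
$$\mathcal L(\beta)=\frac1n\sum_{i=1}^n\{\psi(x_i^t\beta)-y_ix_i^t\beta\},\qquad R=E\mathcal L .$$
We consider two models.

**(L)** $\psi(t)=t^2/2$ and $y=x^t\beta^*+\varepsilon$. The error is independent of $x$ and has a fixed law with mean zero and finite positive variance. No bound is placed on $\beta^*$.

**(G)** Given $x$, the density of $y$ with respect to a fixed measure is $\exp\{yx^t\beta^*-\psi(x^t\beta^*)\}$. We assume that $\psi''>0$ and that $\psi''$, $\psi'''$ and $\|\beta^*\|$ are bounded. Logistic regression is an example.

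Here $\|\cdot\|$ is the Euclidean norm. Let $S$ be the support of $\beta^*$, let $s=|S|\ge1$, and let $t_1\ge\dots\ge t_s>0$ be the nonzero magnitudes. Put $\sigma^2=E\{y-\psi'(x^t\beta^*)\}^2$. The quantities $p,s,\beta^*$ and $\Sigma=Exx^t$ may depend on $n$, and throughout
$$s=o(n),\qquad \log p=o(n).$$
The letters $c,C$ denote positive constants that do not depend on $n$. We use one of two design conditions.

**(A.1)** $x\sim N(0,\Sigma)$, where $\Sigma_{jj}=1$ and the eigenvalues of $\Sigma$ lie in a fixed interval $[\kappa_-,\kappa_+]\subset(0,\infty)$.

**(A.1′)** Model (L) holds, $\Sigma$ is as in (A.1), and $x$ is centered. The error $\varepsilon$ and all $u^tx$ with $\|u\|=1$ have bounded sub-Gaussian norms.

The set $\mathcal B=\{\beta:R(\beta)\le R(0)\}$ is convex and compact, and contains $0$ and $\beta^*$. Fix a constant $h>0$ such that $\nabla^2R\succeq h\Sigma$ on $\mathcal B$, and put $\kappa=h\kappa_-$. In (L) we take $h=1$.

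In (G) such a constant exists. For $\beta$ in a fixed ball, the Cauchy–Schwarz inequality gives $E(x^tu)^2\mathbf 1\{|x^t\beta|\le C\}\ge u^t\Sigma u/2$ when $C$ is large. Hence $\nabla^2R\succeq c\Sigma$ on each fixed ball. Since $R$ is convex and $R(0)-R(\beta^*)\le C$, the set $\mathcal B$ lies in a fixed ball. In both models $c\le\sigma\le C$.

**(A.2)** $J_\lambda(0)=0$ and $J'_\lambda(t)=\lambda\varphi(t/\lambda)$. The function $\varphi$ is nonincreasing and $\mu$-Lipschitz, with $\varphi(0)=1$ and $\varphi=0$ on $[a,\infty)$.

SCAD has $\mu=1/(a-1)$ and MCP has $\mu=1/a$.

### 2.2. The one-step estimator

Given an initial value $\beta^{(0)}$, put $w_j=J'_{\lambda_n}(|\beta_j^{(0)}|)$. One step of the iteration (9) of [15] gives
$$\hat\beta=\arg\min_b\Big\{\mathcal L(b)+\sum_jw_j|b_j|+\frac12\sum_j\frac{w_j+\tau_0}{|\beta^{(0)}_j|+\tau_0}\,b_j^2\Big\},\qquad\tau_0>0. \tag{1}$$
The oracle estimator $\beta^o$ minimizes $\mathcal L$ over the vectors supported in $S$. We set $\beta^o=0$ if there is no unique minimizer.

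## 3. Pathwise mixture of linear and quadratic approximations

### 3.1. The procedure

A *step at level $\lambda$* sends $\beta$ to any minimizer $\beta^+$ of
$$F(b)=\mathcal L(b)+\sum_jJ'_\lambda(|\beta_j|)|b_j|+\frac12\sum_jq_j(b_j-\beta_j)^2,\qquad 0\le q_j\le Q, \tag{2}$$
or to $0$ if there is none. The weights $q_j$ may depend on the data, and $Q=0$ gives LLA. The quadratic term is centered at $\beta$ so that fixed points are stationary points of the penalized likelihood.

Put $\lambda^{(i)}=(1-\eta)^{i-K}\lambda_n$ for $0\le i\le K$. Start from $0$ and take one step at each of the levels $\lambda^{(0)},\dots,\lambda^{(K-1)}$. Then take $T$ steps at level $\lambda_n$. The result is the initial value $\beta^{(0)}$ used in (1).

**(A.3)** The tuning parameters satisfy $\mu+Q/4<\kappa$ and
$$\sqrt n\lambda_n\to\infty,\quad \tau_0\sqrt{ns}\to0,\quad \lambda^{(0)}\ge\|\nabla R(0)\|_\infty,\quad \log(K+1)=o(n).$$
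Moreover $0<\eta\le\eta_0$ and $T\ge T_0\log n$, for constants $\eta_0,T_0$ determined in the proof.

The first inequality can always be met by taking $a$ large and $Q$ small. A step from $0$ at a level above $\|\nabla\mathcal L(0)\|_\infty$ returns $0$, so overestimating $K$ costs no computation. If $\|\beta^*\|$ is at most polynomial in $np$, then $O(\log(np))$ convex problems suffice.

### 3.2. Convergence property

Fix $\theta\in(0,1)$ and $\omega>0$ such that
$$(\kappa-\omega)\theta^2>(\mu+\omega)\theta+Q/4. \tag{3}$$
Let $\zeta\in(0,1)$, and let $\circ$ denote the coordinatewise product. We call $\bar\beta$ *$(\lambda,D,e)$-stationary* if it is supported in $D$ and
$$\nabla\mathcal L(\bar\beta)+J'_\lambda(|\bar\beta|)\circ z=e$$
for some $z\in\partial\|\bar\beta\|_1$ with $|z_j|\le1-\zeta$ for all $j\notin D$. Define the cone
$$\mathcal C(D,k)=\{u:\|u_{D^c}\|_1\le\sqrt k\|u\|\}.$$
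The next result adapts the contraction arguments of [24, 3] to an arbitrary center. The number $k$ may be much smaller than $s$.

**Theorem 3.1.** *Let $\bar\beta$ be $(\lambda,D,e)$-stationary. Let $\rho>0$ satisfy $\|e\|\le\omega\rho$ and $\kappa\rho\le\zeta\lambda\sqrt k$. Suppose that*
$$\langle\nabla\mathcal L(\bar\beta+u)-\nabla\mathcal L(\bar\beta),u\rangle\ge(\kappa-\omega)\|u\|^2\quad\text{for all }u\in\mathcal C(D,k),\ \|u\|\le\rho. \tag{4}$$
*If $\|\beta-\bar\beta\|\le\rho$, then (2) has a minimizer, and every minimizer satisfies $\|\beta^+-\bar\beta\|\le\theta\rho$.*

**Proof of Theorem 3.1.** Put $v=\beta-\bar\beta$, $w=J'_\lambda(|\beta|)$ and $\bar w=J'_\lambda(|\bar\beta|)$. Then $|w_j-\bar w_j|\le\mu|v_j|$, and $\bar w_j=\lambda$ outside $D$.

Take $u$ with $\|u\|=\theta\rho$. Let $\tilde z$ equal $z$ on $D$ and $\operatorname{sign}(u)$ outside $D$. Since $\tilde z\in\partial\|\bar\beta\|_1$, convexity shows that the left derivative of $t\mapsto F(\bar\beta+tu)$ at $t=1$ is at least
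$$\langle\nabla\mathcal L(\bar\beta+u),u\rangle+\langle w\circ\tilde z,u\rangle+\sum_jq_j(u_j-v_j)u_j .$$
We have $(u_j-v_j)u_j\ge-v_j^2/4$ and
$$\langle w\circ\tilde z-\bar w\circ z,u\rangle\ge\zeta\lambda\|u_{D^c}\|_1-\mu\|v\|\|u\|.$$
By stationarity, the derivative is therefore at least
$$\langle\nabla\mathcal L(\bar\beta+u)-\nabla\mathcal L(\bar\beta),u\rangle+\zeta\lambda\|u_{D^c}\|_1-\{(\mu+\omega)\theta+Q/4\}\rho^2 .$$
The first two terms are nonnegative. If $u\in\mathcal C(D,k)$, the first is at least $(\kappa-\omega)\theta^2\rho^2$. Otherwise the second is at least $\kappa\theta\rho^2$. By (3), the derivative is positive in both cases. Thus $F$ increases strictly along every ray beyond the sphere of radius $\theta\rho$ about $\bar\beta$, which proves the claim. ■

## 4. Statistical study of the one-step estimator

We say that $\hat\beta$ has the *oracle property* if

(a) Sparsity: $P(\operatorname{supp}\hat\beta=S)\to1$.

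(b) Equivalence with the oracle: $\sqrt n\|\hat\beta-\beta^o\|\to_P0$.

### 4.1. Linear regression case

Define the effective sparsity
$$s_*=\max_{l\le s}\frac{\sigma^2+\sum_{j\ge l}t_j^2}{t_l^2}\ \le\ s+\frac{\sigma^2}{t_s^2}.$$

**Theorem 4.1.** *Assume (L), (A.2) and (A.3).*

*(i) Under (A.1′), there is a constant $C_*$ such that $\hat\beta$ has the oracle property whenever*
$$\lambda_n\ge C_*\sqrt{\log p/n},\qquad t_s\ge(a+1)\lambda_n,\qquad n\ge C_*s_*\log(p/n).$$

*(ii) Let $x\sim N(0,I)$ and $p\to\infty$. Suppose that, for a fixed $\gamma>0$,*
$$n\ge(2+\gamma)\max\Big\{s_*\log\frac pn,\ \frac{\sigma^2}{t_s^2}\big(\sqrt{\log p}+\sqrt{\log s}\big)^2\Big\}. \tag{5}$$
*Then $\hat\beta$ has the oracle property for MCP with $\lambda_n=\sigma\sqrt{(2+\gamma')\log p/n}$, where $a-1>0$ and $\gamma'>0$ are small constants depending only on $\gamma$.*

*In both cases, for any deterministic nonzero vectors $u\in\mathbb R^s$,*
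$$\frac{\sqrt n\,u^t(\hat\beta_S-\beta_S^*)}{\sigma(u^t\Sigma_{SS}^{-1}u)^{1/2}}\to_D N(0,1). \tag{6}$$

The proof is given after that of Theorem 4.2.

### 4.2. Generalized linear model case

The population path and its residual variance are
$$b_\lambda=\arg\min_b\Big\{R(b)+\sum_jJ_\lambda(|b_j|)\Big\},\qquad \nu(\lambda)^2=E\{y-\psi'(x^tb_\lambda)\}^2\ge\sigma^2 .$$
Every minimizer lies in $\mathcal B$, where the criterion is strongly convex because $\mu<\kappa$. Thus $b_\lambda$ is the unique $b\in\mathcal B$ such that
$$-\nabla R(b)=J'_\lambda(|b|)\circ z\quad\text{for some }z\in\partial\|b\|_1. \tag{7}$$
The quantity that takes the place of the sparsity is
$$m=\sup_{\lambda\ge\lambda_n}\nu(\lambda)^2/\lambda^2 .$$

**Theorem 4.2.** *Assume (L) or (G), together with (A.1)–(A.3). Suppose that, for a fixed $\gamma>0$,*
$$n\ge(2+\gamma)\,m\log(p/n), \tag{8}$$
$$\lambda_n\ge\sigma\sqrt{\frac{(2+\gamma)\log p}n},\qquad t_s\ge(1+\gamma)\Big\{a\lambda_n+\frac\sigma h\sqrt{\frac{2\log s}{\kappa_-n}}\Big\}. \tag{9}$$
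*Then $\hat\beta$ has the oracle property. In model (L), (6) also holds.*

REMARK. — Suppose that $p$, $\Sigma$ and $\beta^*$ are fixed. Then (8) is void, and the conditions $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$, $\sqrt n\tau_0\to0$ of [15] imply all our conditions on $\lambda_n$ and $\tau_0$. Property (b) then gives the normal limit with inverse Fisher information. In model (G) the theorem allows $n\asymp s\log p$. It cannot go lower there, since (9) and the bound on $\|\beta^*\|$ imply $s\log p=O(n)$.

The proof uses four lemmas. The standard Bernstein, Gaussian concentration and net bounds that we apply can be found in [19]. Put
$$g_\lambda=-\nabla R(b_\lambda),\qquad V(\lambda)=\lambda\sup_{\lambda'\ge\lambda}\nu(\lambda')/\lambda'.$$
For $\lambda\ge\lambda_n$ we have
$$\sigma\le\nu(\lambda)\le V(\lambda)\le\lambda\sqrt m,\qquad V((1-\eta)\lambda)\ge(1-\eta)V(\lambda). \tag{10}$$
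In (G) we also have $V\le C$.

**Lemma 4.3 (population path).** *Under (A.1) or (A.1′):*

1. *$b_\lambda=0$ if $\lambda\ge\|\nabla R(0)\|_\infty$, and $b_\lambda=\beta^*$ if $a\lambda\le t_s$.*
2. *$\|g_\lambda\|+\|b_\lambda-\beta^*\|\le C\nu(\lambda)$.*
3. *For $\lambda\ge\lambda_n$, the set $D_\lambda=S\cup\operatorname{supp}b_\lambda\cup\{j:|g_{\lambda j}|>\zeta\lambda\}$ has at most $s+Cm$ elements.*
4. *$\|b_{(1-\eta)\lambda}-b_\lambda\|\le C\eta V(\lambda)$.*
5. *In (L), $m\le\max(C_1a^2s_*,\sigma^2/\lambda_n^2)$ with $C_1=\kappa_+(1-\mu/\kappa_-)^{-2}$. If $\Sigma=I$, one may take $C_1=1$. In both models $m=o(n)$.*

**Proof.** Write $b=b_\lambda$ and $g=g_\lambda$. Part 1 follows from (7).

For part 2, $g=E[x\{y-\psi'(x^tb)\}]$ gives $\|g\|\le\sqrt{\kappa_+}\,\nu(\lambda)$. Strong convexity gives $\kappa\|b-\beta^*\|\le\|g\|$.

We next show that
$$\#\{j:0<|b_j|<a\lambda\}\le CV(\lambda)^2/\lambda^2. \tag{11}$$
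If $0<|b_j|\le\lambda/(2\mu)$, then $|g_j|\ge\lambda/2$, so part 2 bounds the number of such $j$. For the other indices, put $\lambda''=(2\mu a+1)\lambda$ and $b''=b_{\lambda''}$. Part 2 gives $\|b''-b\|\le CV(\lambda)$. Hence $|b''_j-b_j|\le\lambda/(2\mu)$ with at most $CV(\lambda)^2/\lambda^2$ exceptions. A nonexceptional index with $\lambda/(2\mu)<|b_j|<a\lambda$ satisfies $0<|b''_j|\le\lambda''/(2\mu)$. The first case, applied at $\lambda''$, bounds their number by $C\nu(\lambda'')^2/\lambda''^2\le CV(\lambda)^2/\lambda^2$. This proves (11).

Part 3 follows from (11) and part 2, since an index $j\notin S$ with $|b_j|\ge a\lambda$ contributes at least $a^2\lambda^2$ to $\|b-\beta^*\|^2$.

For part 4, let $\lambda'=(1-\eta)\lambda$ and $\Delta=b_{\lambda'}-b$. Write $g=w\circ z$ and $g_{\lambda'}=w'\circ z'$ as in (7). Since $(z_j-z'_j)\Delta_j\le0$,
$$\kappa\|\Delta\|^2\le\langle g-g_{\lambda'},\Delta\rangle\le\sum_j|w_j-w'_j||z_j||\Delta_j| .$$
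By (A.2),
$$|w_j-w_j'|\le\mu|\Delta_j|+(1+\mu a)\eta\lambda\mathbf 1\{|b_j|<a\lambda\}.$$
When $b_j=0$ we have $\lambda z_j=g_j$. So (11) and part 2 give $\sum_{|b_j|<a\lambda}\lambda^2z_j^2\le CV(\lambda)^2$. Therefore $(\kappa-\mu)\|\Delta\|\le C\eta V(\lambda)$.

For part 5, put $\Delta=b-\beta^*$ and $A^2=\sum_{|\beta_j^*|<a\lambda}\beta_j^{*2}$. In (L), $g=-\Sigma\Delta$ and $\nu(\lambda)^2=\sigma^2+\Delta^t\Sigma\Delta$. If $|\beta_j^*|\ge a\lambda$, then $|g_j|\le\mu|\Delta_j|$. For the other indices, $g_jb_j\ge0$ gives $-g_j\Delta_j\le|g_j||\beta^*_j|$. Thus
$$\Delta^t\Sigma\Delta\le\mu\|\Delta\|^2+\|g\|A,\qquad\text{whence}\qquad\Delta^t\Sigma\Delta\le C_1A^2 .$$
If $\Sigma=I$, the problem separates by coordinates and $|\Delta_j|\le|\beta_j^*|\mathbf 1\{|\beta^*_j|<a\lambda\}$, so $C_1=1$ is valid.

If $a\lambda>t_s$, take the first $l$ with $t_l<a\lambda$. Then $\sigma^2+A^2\le s_*t_l^2\le s_*a^2\lambda^2$. Otherwise $\nu(\lambda)=\sigma$. This gives the bound on $m$. Finally, $m\le C(s+\lambda_n^{-2})=o(n)$ in both models, because $A^2\le sa^2\lambda^2$ in (L) and $\nu\le C$ in (G). ■

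From now on put
$$L=\max\Big\{\log\frac pn,\ \min\Big(\sqrt n,\frac n{(2+\gamma)m}\Big)\Big\}.$$
By (8), (10) and $m=o(n)$,
$$L\to\infty,\quad L=o(n),\quad p\le ne^L,\quad \lambda\ge V(\lambda)\sqrt{(2+\gamma)L/n}\ \text{ for }\lambda\ge\lambda_n. \tag{12}$$

**Lemma 4.4 (curvature).** *Assume (A.1) or (A.1′). Given $\omega>0$, let $c_0>0$ be small enough and put $k=\lceil c_0^2n/L\rceil$. Fix $b\in\mathcal B$ and a set $D$ with $|D|\le s+Cm$. With probability at least $1-Ce^{-cn}$,*
$$\|Xu\|^2\le Cn\|u\|^2,\qquad\langle\nabla\mathcal L(\bar\beta+u)-\nabla\mathcal L(\bar\beta),u\rangle\ge h\,u^t\Sigma u-\omega\|u\|^2$$
*for all $u\in\mathcal C(D,k)$ and all $\bar\beta$ such that $\bar\beta-b$ is supported in $D$. In (G) we require in addition $\|u\|\le c_0$ and $\|\bar\beta-b\|\le c_0$.*

**Proof.** Consider the unit vectors with at most $2k$ nonzero coordinates outside $D$. Take a $1/4$-net on each of the corresponding spheres. For large $n$, the logarithm of the total number of net points is at most
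$$(|D|+2k)\log9+2k\{1+L+\log(n/k)\}\le3c_0^2n .$$
There are at most $\exp\{c_0n\log(e/c_0)\}$ sets $I\subset\{1,\dots,n\}$ with $|I|\le c_0n$. Bernstein's inequality and a union bound show that, with the stated probability, all these unit vectors and sets satisfy
$$|u^t\{\nabla^2\mathcal L(b)-\nabla^2R(b)\}u|\le Cc_0,\quad\frac{\|Xu\|^2}n\le C,\quad\frac1n\sum_{i\in I}(x_i^tu)^2\le Cc_0\log\frac e{c_0}. \tag{13}$$
Here $C$ does not depend on $c_0$.

Let $u\in\mathcal C(D,k)$ be a unit vector. Split $D^c$ into blocks $F_1,F_2,\dots$ of size $k$, in decreasing order of $|u_j|$. Then
$$\|u_{D\cup F_1}\|+\sum_{l\ge2}\|u_{F_l}\|\le1+\|u_{D^c}\|_1/\sqrt k\le2 .$$
So (13) extends to $u$, with the constants multiplied by $4$. This settles (L), where the Hessian is constant.

In (G), let $\beta=\bar\beta+tu$ with $0\le t\le1$. Then $\|X(\beta-b)\|^2\le Cnc_0^2$. Hence $|x_i^t(\beta-b)|\le C\sqrt{c_0}$ outside a set $I$ of at most $c_0n$ indices, and
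$$\psi''(x_i^t\beta)\ge\psi''(x_i^tb)-C\sqrt{c_0}-C\mathbf 1\{i\in I\}.$$
By (13), $u^t\nabla^2\mathcal L(\beta)u\ge hu^t\Sigma u-C\sqrt{c_0}\|u\|^2$. It remains to integrate over $t$. ■

The next lemma allows some null scores to exceed $\lambda$ and measures their excess in Euclidean norm. A similar device is used at the true parameter in [5].

**Lemma 4.5 (score).** *Under the assumptions of Theorem 4.2, choose $\zeta>0$ with $(1-2\zeta)\sqrt{2+\gamma}\ge(1+\zeta)\sqrt2$, and fix $\omega'>0$. With probability tending to one, at every grid level $\lambda$ the vector $b_\lambda$ is $(\lambda,D_\lambda,e_\lambda)$-stationary for some $e_\lambda$ with $\|e_\lambda\|\le\omega'V(\lambda)$.*

**Proof.** Fix $\lambda$ and drop it from the notation. Put $r_i=y_i-\psi'(x_i^tb)$ and $\tilde x_i=\Sigma^{-1/2}x_i$. Let $\Pi$ be the orthogonal projection on the span of $\Sigma^{1/2}b$ and $\Sigma^{1/2}\beta^*$. Then $(I-\Pi)\tilde x_i$ is independent of $(\Pi\tilde x_i,y_i)$, so
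$$-\nabla\mathcal L(b)=g+U+\frac{\|r\|}nG,\qquad U=\Sigma^{1/2}\Pi\,\frac1n\sum_i(\tilde x_ir_i-E\tilde x_ir_i).$$
Given all the pairs $(\Pi\tilde x_i,y_i)$, the vector $G$ is centered Gaussian with covariance at most $\Sigma$.

Fix $\omega''\in(0,\zeta)$. With probability at least $1-Ce^{-cn}$,
$$\|U\|\le\omega''\nu,\qquad\|r\|\le(1+\omega'')\nu\sqrt n. \tag{14}$$
In (G) this is Bernstein's inequality, since $\Pi$ has rank at most two and $\psi''\le C$ makes $r_i$ sub-Gaussian. In (L) we condition on the error vector, on an event $\|\varepsilon\|^2\le(1+o(1))n\sigma^2$ whose probability tends to one. This event does not depend on $\lambda$. Then (14) follows from $r=\varepsilon+X(\beta^*-b)$ by Gaussian tail bounds and Bernstein's inequality.

Let $\bar G_j=0$ for $j\in D$. For $j\notin D$, let $\bar G_j$ be $G_j$ clipped to $[-\sqrt{2L},\sqrt{2L}]$. A standard normal $Z$ satisfies $E(|Z|-t)_+^2\le2t^{-3}e^{-t^2/2}$. Hence
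$$E\|G-\bar G\|^2\le|D|+pe^{-L}L^{-3/2}=o(n).$$
The norm $\|G-\bar G\|$ is a $1$-Lipschitz function of $G$. So it is at most $\omega''\sqrt n$ with probability at least $1-e^{-cn}$.

On $D$, take $z$ from (7). Outside $D$, define $\lambda z_j=g_j+\|r\|\bar G_j/n$. By (12) and (14), $|z_j|\le\zeta+(1-2\zeta)=1-\zeta$ there. The stationarity residual is
$$e=-U-\|r\|(G-\bar G)/n,$$
and its norm is at most $3\omega''\nu$. Take $\omega''\le\omega'/3$ and a union bound over the $K+1=e^{o(n)}$ levels. ■

**Lemma 4.6 (oracle estimator).** *Under the assumptions of Theorem 4.2, $\|\beta^o-\beta^*\|=O_P(\sqrt{s/n})$. For some $c>0$, with probability tending to one, $\nabla_S\mathcal L(\beta^o)=0$ and*
$$\min_{j\in S}|\beta^o_j|\ge(a+c)\lambda_n,\qquad\max_{j\notin S}|\nabla_j\mathcal L(\beta^o)|\le(1-\zeta)\lambda_n. \tag{15}$$

**Proof.** Use the coordinates $\vartheta=\Sigma_{SS}^{1/2}\beta_S$, and put $r_i=y_i-\psi'(x_i^t\beta^*)$. The score at $\vartheta^*$ has a component $O_P(n^{-1/2})$ along $\vartheta^*$. Its orthogonal component has norm $\|r\|\chi_{s-1}/n$, and $\|r\|/\sqrt n=\sigma+o_P(1)$. Apply Lemma 4.4 with $b=\beta^*$, $D=S$ and arbitrarily small $\omega$. By convexity, the restricted minimizer exists and is unique with probability tending to one, and
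$$\|\vartheta^o-\vartheta^*\|\le(1+o_P(1))\frac{\sigma\{\sqrt s+O_P(1)\}}{h\sqrt n}. \tag{16}$$

By passing to subsequences, we may suppose that $s$ is bounded or tends to infinity. If $s$ is bounded, the right side of (16) is $o_P(\lambda_n)$, and the first part of (15) follows from (9).

If $s\to\infty$, we use rotation invariance as in [25]. Write $\vartheta^o=\alpha\vartheta^*+\vartheta^\perp$ with $\vartheta^\perp$ orthogonal to $\vartheta^*$. Since $\|\vartheta^*\|\ge c\sqrt s\lambda_n$, (16) gives $\alpha\to_P1$. The law of $\vartheta^\perp$ is invariant under the orthogonal maps fixing $\vartheta^*$. We may therefore write $\vartheta^\perp=\|\vartheta^\perp\|Z/\|Z\|$, with $Z$ standard Gaussian on the orthogonal complement of $\vartheta^*$. The coordinates of $\Sigma_{SS}^{-1/2}Z$ have variances at most $1/\kappa_-$. Hence
$$\max_{j\in S}|\beta_j^o-\alpha\beta_j^*|\le(1+o_P(1))\frac\sigma h\sqrt{\frac{2\log s}{\kappa_-n}},$$
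and (9) again gives the first part of (15).

Let $r_i^o=y_i-\psi'(x_i^t\beta^o)$. Then $X_S^tr^o=0$ and $\|r^o\|/\sqrt n=\sigma+o_P(1)$. For $j\notin S$, the column $X_j$ is a linear combination of the columns of $X_S$ plus a Gaussian vector independent of $(X_S,y)$. The entries of that vector are i.i.d. with variance at most one. Conditioning on $(X_S,y)$, we obtain
$$\max_{j\notin S}|\nabla_j\mathcal L(\beta^o)|\le(\sigma+o_P(1))\{\sqrt{2\log p}+O_P(1)\}/\sqrt n .$$
By (9) and $\sqrt n\lambda_n\to\infty$, this is at most $(1-2\zeta+o_P(1))\lambda_n$. ■

**Proof of Theorem 4.2.** Choose $\zeta$ as in Lemma 4.5, then $\theta,\omega$ as in (3), then $c_0$ as in Lemma 4.4. Take $0<\delta\le\min(1,\zeta c_0/\kappa)$. In (G), decrease $\delta$ so that $\delta V\le c_0$. By (12), $\lambda\sqrt k\ge c_0V(\lambda)$, so
$$\kappa\delta V(\lambda)\le\zeta\lambda\sqrt k .$$
We work on the intersection of the following events, whose probability tends to one:

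- that of Lemma 4.4 for $(b_\lambda,D_\lambda)$, at every grid level;
- that of Lemma 4.5 with $\omega'=\omega\delta$;
- that of Lemma 4.6, together with $\|\beta^o-\beta^*\|\le(s/n)^{1/4}$.

*Step 1: the iterates follow the population path.* Let $\beta^{[i]}$ be the iterate after $i$ steps, and put $\theta'=(1+\theta)/2$. We claim that
$$\|\beta^{[i]}-b_{\lambda^{(i)}}\|\le\theta'\delta V(\lambda^{(i)}),\qquad0\le i\le K. \tag{17}$$
For $i=0$ both vectors are zero. Suppose that (17) holds for some $i<K$. Theorem 3.1 with $\rho=\delta V(\lambda^{(i)})$ and part 4 of Lemma 4.3 give
$$\|\beta^{[i+1]}-b_{\lambda^{(i+1)}}\|\le(\theta\delta+C\eta)V(\lambda^{(i)}).$$
Choose $\eta_0$ with $\theta\delta+C\eta_0\le\theta'\delta(1-\eta_0)$. Then (10) gives (17) for $i+1$.

*Step 2: the iterates approach the oracle.* By (9), $b_{\lambda_n}=\beta^*$ and $D_{\lambda_n}=S$. Since $V\ge\sigma\ge c$, (17) gives $\|\beta^{[K]}-\beta^o\|\le\delta V(\lambda_n)$ for large $n$. By (15), $\beta^o$ is $(\lambda_n,S,0)$-stationary, and Lemma 4.4 gives (4) at $\bar\beta=\beta^o$. Applying Theorem 3.1 $T$ times yields
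$$\|\beta^{(0)}-\beta^o\|\le\theta^T\lambda_n\sqrt m\le\lambda_n/n,$$
provided that $T_0$ is large enough.

*Step 3: the step (1).* By Step 2 and (15), $w_j=0$ on $S$ and $w_j\ge(1-\mu/n)\lambda_n$ outside $S$. The quadratic weights $d_j$ of (1) satisfy $|d_j\beta_j^o|\le2\tau_0$ on $S$.

Let $\tilde\beta=\beta^o+u$ minimize the criterion of (1) over the vectors supported in $S$. The first order conditions give
$$\langle\nabla\mathcal L(\tilde\beta)-\nabla\mathcal L(\beta^o),u\rangle=-\sum_{j\in S}d_j(\beta_j^o+u_j)u_j\le2\tau_0\sqrt s\|u\| .$$
By Lemma 4.4 and convexity, the left side is at least $(\kappa-\omega)\|u\|\min(\|u\|,c_0)$. Hence $\|u\|\le C\tau_0\sqrt s=o(n^{-1/2})$.

Lemma 4.4 also gives $\|X_j\|\le C\sqrt n$ for all $j$. Therefore
$$\|\nabla\mathcal L(\tilde\beta)-\nabla\mathcal L(\beta^o)\|_\infty\le C\|u\|=o(\lambda_n).$$
By (15), $|\nabla_j\mathcal L(\tilde\beta)|<w_j$ for $j\notin S$, and $\tilde\beta_j\ne0$ for $j\in S$. So $\tilde\beta$ satisfies the optimality conditions of the strictly convex problem (1), and $\hat\beta=\tilde\beta$. This proves (a) and (b).

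*Step 4: normality in (L).* With $\hat\Sigma=X^tX/n$,
$$\sqrt n\,u^t(\beta^o_S-\beta_S^*)=u^t\hat\Sigma_{SS}^{-1}X_S^t\varepsilon/\sqrt n .$$
Since $s=o(n)$, $\hat\Sigma_{SS}-\Sigma_{SS}\to_P0$ in operator norm. Replacing $\hat\Sigma_{SS}^{-1}$ by $\Sigma_{SS}^{-1}$ therefore changes the right side by a term whose second moment given $X$ is $o_P(\|u\|^2)$. The standardized summands of the resulting i.i.d. sum have uniformly integrable squares. Lindeberg's theorem and (b) give (6). ■

**Proof of Theorem 4.1.** In (ii) we have $h=\kappa_-=1$. Lemma 4.3 gives $m\le\max\{a^2s_*,\,n/((2+\gamma')\log p)\}$. If $a-1$ and $\gamma'$ are small, (5) implies (8) and (9) with $\gamma'$ in place of $\gamma$. So Theorem 4.2 applies.

For (i), note that Gaussianity was used in model (L) only in Lemmas 4.5 and 4.6. We prove their conclusions under (A.1′), with $\zeta=1/4$. By part 5 of Lemma 4.3, a large $C_*$ makes (8) and (12) hold with a constant $\gamma$ as large as we wish.

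Fix a grid level and put $\xi=-\nabla\mathcal L(b)-g$. For a unit vector $u$, $u^t\xi$ is an average of centered i.i.d. variables with sub-exponential norm at most $C\nu$. Let $c_1\in(0,1)$ and $k'=\lceil c_1^2n/L\rceil$. The net argument of Lemma 4.4 gives, with probability at least $1-Ce^{-cn}$,
$$\max_{|F|\le k'}\|\xi_{D\cup F}\|\le C_2c_1\nu,$$
where $C_2$ depends on neither $c_1$ nor $\gamma$.

Let $F$ index the $k'$ largest $|\xi_j|$ outside $D$, or all of them if there are fewer. For $j\notin D\cup F$ and $\gamma$ large,
$$|\xi_j|\le C_2\nu\sqrt{L/n}\le\lambda/2 .$$
Put $\lambda z_j=g_j+\xi_j$ for these $j$, and take $z_j$ from (7) on $D\cup F$. Then $|z_j|\le3/4$ outside $D$, and $\|e\|\le C_2c_1\nu$. A small $c_1$ and a union bound over the levels give the conclusion of Lemma 4.5.

Given $X$, each $\beta_j^o-\beta_j^*$ and each $\nabla_j\mathcal L(\beta^o)$ is a linear form in $\varepsilon$. On the event of Lemma 4.4, its coefficient vector has norm at most $C/\sqrt n$. Thus $\|\beta^o-\beta^*\|=O_P(\sqrt{s/n})$. Moreover, for $C_*$ large, all these forms are bounded by
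$$C\{\sqrt{\log p}+O_P(1)\}/\sqrt n\le\lambda_n/2$$
with probability tending to one. This gives (15), and Steps 1–4 apply unchanged. ■

## 5. Examples and optimality

### 5.1. Examples

**Example 1: equally spaced magnitudes.** Let $x\sim N(0,I)$ and $s=\lfloor p^\upsilon\rfloor$ with $0<\upsilon<1$. Take $t_j=(s-j+1)\sigma$. Then $s_*=s/3+O(1)$. So $n\sim(2/3+\gamma)s\log(p/s)$ suffices, for any $\gamma>0$. This is about one third of the noiseless $\ell_1$ threshold.

**Example 2: geometric magnitudes, correlated predictors.** Let $t_j=t_s\Gamma^{(s-j)/s}$ with $\Gamma>1$. Put
$$H=(1-\Gamma^{-2/s})^{-1}\le1+s/(2\log\Gamma).$$
Summing the geometric series gives
$$s_*=H+\max_l\frac{\sigma^2-(H-1)t_s^2}{t_l^2}. \tag{18}$$
For $t_s=\sigma$ and $\Gamma=p$ we get $s_*\log p\le s/2+2\log p$. Under (A.1′), Theorem 4.1(i) then gives the oracle property as soon as $s+\log p=o(n)$. For instance, one may take $p=n^2$ and $s\sim n/\log\log n$, so that $s\log(p/s)/n\to\infty$.

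**Example 3: reaching the information bound.** Keep the geometric magnitudes, with $x\sim N(0,I)$, Gaussian errors and $s=\lfloor p^\upsilon\rfloor$. Let $\Gamma\to\infty$ with $\log\Gamma=o(\log p)$, and take $t_s^2=9\sigma^2\log\Gamma/\{(1-\upsilon)s\}$. By (18), $s_*\le H$ for large $n$. So Theorem 4.1(ii) applies with
$$n\sim(1+\gamma)\,s\log(p/s)/\log\Gamma .$$
Here $\|\beta^*\|^2\le C\Gamma^2\sigma^2$. The data therefore carry at most $(n/2)\log(1+C\Gamma^2)$ nats about a uniformly random support. By Fano's inequality, no selector is consistent if $1+\gamma$ is replaced by $1-\gamma$. This parallels the capacity result of [10], where the powers and the sections containing them are known to the decoder.

### 5.2. A lower bound for active-set procedures

An *active-set procedure with budget $M$* observes the responses and enters $M$ columns, one at a time. At each round it chooses a measurable score function on $\mathbb R^n$. This choice may depend arbitrarily on the responses, the values of the entered columns and independent randomness. It then enters the remaining column with the highest score. Ties are broken by a uniformly random order drawn in advance.

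No limit is placed on computation. The class contains forward selection, matching pursuit and iterative thresholding. It also contains homotopy algorithms, where a column is scored by how early it violates the optimality conditions.

**Theorem 5.1.** *Assume (L) with Gaussian errors, $x\sim N(0,I)$ and $p/n\to\infty$. Fix $\gamma\in(0,1)$.*

*(i) If $n\le(2-\gamma)s_*\log(p/n)$, every active-set procedure with budget $M\le n(p/n)^{\gamma/20}$ enters all of $S$ with probability tending to zero.*

*(ii) Under the conditions of Theorem 4.1(ii), some active-set procedure with budget at most $(K+T)n$ enters all of $S$ with probability tending to one.*

The budget in (ii) is within that of (i) if, for example, $p\ge n^{1+c}$ and $K+T=O(\log p)$. The proof of (i) combines a deletion argument in the spirit of [18] with the idea of a forbidden intermediate overlap [8].

**Proof of Theorem 5.1.** (i) In this part put $L=\log(p/n)$ and $\alpha=\gamma/20$. Let $l$ attain the maximum defining $s_*$. Let $W$ index the coefficients of magnitudes $t_l,\dots,t_s$, and put $\nu^2=\sigma^2+\|\beta_W^*\|^2=s_*t_l^2$.

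We have $s_*\ge n/(2L)\to\infty$, so $q=\min(|W|,\lfloor\alpha s_*\rfloor)\ge1$ for large $n$. Since $|W|\le n\le2s_*L$,
$$\log\binom{|W|}q\le q\log(4eL/\alpha). \tag{19}$$

For $A\subset W$ with $|A|=q$, run the procedure with the same responses but with the columns in $W\setminus A$ deleted. Let $E_A$ be the event that this run enters all of $A$. Suppose that the original run enters all of $S$, and let $A$ consist of the first $q$ elements of $W$ that it enters. The two runs agree until that moment, so $E_A$ occurs. It suffices to show that $\sum_AP(E_A)\to0$.

Put $Z=(X_W\beta_W^*+\varepsilon)/\nu$. The reduced run depends on the data only through $(Z,X_A)$, $X_{S\setminus W}$ and $X_{S^c}$, and these three blocks are independent. Let $P_0$ be the law under which $X_A$ is also independent of $Z$. Under $P_0$ the columns in $A\cup S^c$ are exchangeable, so
$$P_0(E_A)\le\{M/(p-s)\}^q .$$

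Under $P$, each row of $X_A$ is correlated with $Z_i$ in a single direction. The squared correlation is
$$\varrho^2=\|\beta_A^*\|^2/\nu^2\le q/s_*\le\alpha .$$
A Gaussian integral gives
$$E_0\Big(\frac{dP}{dP_0}\Big)^{1+\alpha}=(1-\varrho^2)^{-n\alpha/2}(1-\alpha^2\varrho^2)^{-n/2}\le\exp\Big\{\frac{n\varrho^2\alpha(1+\alpha)}{2(1-\alpha)}\Big\}.$$
Now $n\varrho^2/2\le(1-10\alpha)qL$ and $\log\{(p-s)/M\}\ge(1-\alpha)L-o(1)$. Hölder's inequality therefore yields, for large $n$,
$$\log P(E_A)\le\frac{\alpha qL}{1+\alpha}\Big\{\frac{(1-10\alpha)(1+\alpha)}{1-\alpha}-(1-\alpha)+o(1)\Big\}\le-5\alpha^2qL .$$
Together with (19) and $L\to\infty$, this proves (i).

(ii) Replace the step (2) by soft thresholding of $\beta-\nabla\mathcal L(\beta)$ at the levels $J'_\lambda(|\beta_j|)$. We keep the notation and events of the proof of Theorem 4.2. Decrease $\omega$ so that $\mu+2\omega\le\theta$. Since $\Sigma=I$, we have $D_\lambda=S$ at every level.

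We show that Theorem 3.1 remains valid for iterates with at most $k$ nonzero coordinates outside $S$, and that this property is preserved. With $v=\beta-\bar\beta$ and $f=(I-\hat\Sigma)v-e$,
$$\beta-\nabla\mathcal L(\beta)=\bar\beta+\bar w\circ z+f .$$
Soft thresholding of $\bar\beta+\bar w\circ z$ at the levels $\bar w$ returns $\bar\beta$. Hence
$$|\beta_j^+-\bar\beta_j|\le\phi_j:=|f_j|+\mu|v_j|.$$
Moreover, for $j\notin S$ we have $\beta_j^+=0$ unless $\phi_j>\zeta\lambda$.

By (13) with $c_0$ small, every set $F$ with $|F|\le k$ satisfies
$$\|\phi_{S\cup F}\|\le(\mu+2\omega)\rho\le\theta\rho<\zeta\lambda\sqrt k .$$
So $\beta^+$ has fewer than $k$ nonzero coordinates outside $S$, and $\|\beta^+-\bar\beta\|\le\theta\rho$.

Steps 1 and 2 now show that the last iterate is nonzero on $S$. Each iterate has at most $s+k\le n$ nonzero coordinates. Each step can therefore be computed after entering the $n$ remaining columns with the largest $|\nabla_j\mathcal L(\beta)|$. ■

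REMARK. — The constant in the second term of (5) cannot be lowered by any method, by a classical exchange argument. In the setting of Theorem 5.1, let the support be uniform and all nonzero coefficients equal to $t$. The Bayes selector minimizes the residual sum of squares over such vectors. Exchanging $j\in S$ for $j'\notin S$ lowers this sum when
$$\varepsilon^t(X_{j'}-X_j)>t\|X_{j'}-X_j\|^2/2=(1+o_P(1))\,nt,$$
where the $o_P(1)$ is uniform in $j,j'$. The maximum of the left side is $(1+o_P(1))\sigma\sqrt{2n}(\sqrt{\log p}+\sqrt{\log s})$. So the Bayes selector fails when $n\le(2-\gamma)\sigma^2t^{-2}(\sqrt{\log p}+\sqrt{\log s})^2$.

## 6. Conclusion

With a pathwise initial value, the one-step MLLQA estimator has the oracle property under a sample size condition governed by the residual variance along the population path. In linear regression with correlated predictors, this replaces $s\log(p/s)$ by $s_*\log(p/n)$, subject to $s+\log p=o(n)$. It covers cases where restricted eigenvalue conditions of order $s$ cannot hold. In generalized linear models it allows $n\asymp s\log p$ with explicit constants.

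The results assume random predictors with a well conditioned covariance. The explicit constants and the generalized linear case use Gaussian predictors, and the link is canonical. The lower bound concerns active-set procedures and independent predictors. We do not claim that (8) is necessary for a general covariance.
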